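# Instance-Optimal Pure Exploration from Pairwise Comparisons in the Linear Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many pairwise comparisons are needed to find the best of $K$ items under the linear logistic model. Let $\kappa_0$ be the smallest variance of a comparison, which is exponentially small in the range of the utilities. The algorithm of Jun et al. (2021) has a burn-in proportional to $1/\kappa_0$, and for general measurement sets a power of $1/\kappa_0$ is unavoidable. We show that this cost disappears when any two items can be compared. Our algorithm knows nothing about $\theta^*$, yet it uses at most $\tilde O(\log^2(1/\kappa_0))$ times as many comparisons as the best correct algorithm tailored to $\theta^*$. This holds on every instance and at every confidence level $\delta\le 1/20$, with no additive term. We also prove that the exponent 2 is optimal.

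## 1 Introduction

Many systems learn which item is best by showing people two items at a time. In the standard model, items are vectors $z\in\mathbb R^d$, and $z$ beats $z'$ with probability $\mu((z-z')^\top\theta^*)$, where $\mu(s)=1/(1+e^{-s})$. Jun et al. (2021) cast this as a transductive logistic bandit. Their formulation allows comparisons between hopeless items to reveal which of two leaders is better.

Which comparisons are informative depends on $\theta^*$, because a lopsided comparison almost always gives the same answer. Their algorithm, RAGE-GLM, handles this with a burn-in of $\tilde O(d^2/\kappa_0)$ samples. Here $1/\kappa_0\approx e^S$ and $S$ is the range of the utilities. They proved that some logistic bandits require a power of $1/\kappa_0$, and they left two questions open. Can a procedure adapt to $\theta^*$ instead of paying for the worst case? What is the true sample complexity, and how does it depend on $\kappa_0$?

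We answer both questions for pairwise comparisons, up to logarithmic factors. Our benchmark $\mathsf{OPT}$ is the smallest expected number of comparisons that any correct algorithm uses on the given instance.

**A lower bound at every confidence level.** Section 2 defines a characteristic time $T$ through a truncated KL divergence and shows that $\mathsf{OPT}\ge T\log(1/\delta)/40$.

**An algorithm that competes with the oracle.** Section 3 presents SPINE, which needs no bound on $\|\theta^*\|$ or $\kappa_0$. Its expected sample complexity is
$$\tilde O\big((1+S)\,\mathsf{OPT}+d\log(1/\delta)\big)\le\tilde O\big(\log^2(1/\kappa_0)\big)\cdot\mathsf{OPT}.$$
The key fact is that the oracle's design can be moved onto a spanning tree of the items. This tree can be learned from $\tilde O(d+S)$ comparisons, even when $K$ is much larger.

**The precise dependence on $\kappa_0$.** Section 4 shows that both terms are needed. The worst-case price of not knowing $\theta^*$ is therefore $\tilde\Theta(\log^2(1/\kappa_0))$. For general measurement sets the same price is $\kappa_0^{-\Omega(1)}$.

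## 2 The Oracle Sample Complexity

Let $\mathcal Z\subset\mathbb R^d$ contain $K\ge2$ items, and let $\mathcal X=\{z-z':z\ne z'\}$, indexed by ordered pairs. We may assume that $\mathcal X$ spans $\mathbb R^d$, so $d<K$. Comparing $x\in\mathcal X$ returns an independent $\mathsf{Bernoulli}(\mu(x^\top\theta^*))$ outcome. We assume that the best item $z^*=\arg\max_z z^\top\theta^*$ is unique, and we impose no norm bounds. Define
$$\Delta=\min_{z\ne z^*}(z^*-z)^\top\theta^*,\qquad S=\max_{x\in\mathcal X}x^\top\theta^*,\qquad \kappa_0=\dot\mu(S).$$
Then $\max\{S,\log 4\}\le\log(1/\kappa_0)\le S+\log4$. Throughout, $\delta\le1/20$, $L=\log(1/\delta)$, and $C,c>0$ are absolute constants that may change from line to line.

An algorithm is *$\delta$-PAC* if, for every $\theta$ with a unique best item, it stops almost surely and returns that item with probability at least $1-\delta$. Writing $\tau$ for its number of comparisons, let
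$$\mathsf{OPT}=\inf_{\delta\text{-PAC algorithms}}\mathbb E_{\theta^*}[\tau].$$
The algorithm in this infimum may be designed for $\theta^*$, provided that it is correct everywhere.

Let $\mathcal C=\{\theta:(z^*-z)^\top\theta\le0\text{ for some }z\ne z^*\}$. Define
$$\mathsf{KL}_\delta(s,t)=\mu(s)\min\Big\{\log\frac{\mu(s)}{\mu(t)},L\Big\}+\mu(-s)\min\Big\{\log\frac{\mu(-s)}{\mu(-t)},L\Big\},$$
$$\frac1T=\max_{\lambda}\inf_{\theta\in\mathcal C}\sum_{x\in\mathcal X}\lambda_x\,\mathsf{KL}_\delta(x^\top\theta^*,x^\top\theta),\tag{1}$$
where $\lambda$ ranges over distributions on $\mathcal X$. The leading term for RAGE-GLM is governed by
$$\rho^*=\min_\lambda\max_{z\ne z^*}\frac{\|z^*-z\|^2_{H(\lambda)^{-1}}}{((z^*-z)^\top\theta^*)^2},\qquad H(\lambda)=\sum_x\lambda_x\dot\mu(x^\top\theta^*)xx^\top .$$

**Theorem 1.** *We have $\mathsf{OPT}\ge TL/40$. Moreover,*
$$\max\Big\{1,\frac{2d}{S^2}\Big\}\le T\le C\min\Big\{\frac K{\min\{1,\Delta\}^2},\ \rho^*+\frac{d^2}{\kappa_0}\Big\}.$$

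**Comparison to previous work.** Without truncation, (1) is the characteristic time of Garivier and Kaufmann (2016), which Jun et al. (2021) specialize to this model. Truncation can only increase $T$. It reflects the fact that one observation is never worth more than the $L$ units of evidence needed to stop.

## 3 Pure Exploration without an Exponential Burn-In

**Related work.** The closest result is RAGE-GLM, which builds on Fiez et al. (2019). Mason et al. (2022) give an adaptive warm-up that is much cheaper on some arm sets. Ochoa Rivera and Tewari (2024) analyze a track-and-stop method as $\delta\to0$, assuming that $\kappa_0$ is known. Zhao and Jun (2026) give instance-dependent guarantees for a fixed pool of pairs. Saad et al. (2026) exploit comparisons among non-winners in a model without features. Chen et al. (2025) avoid exponential dependence on $S$ in contextual preference learning, with a worst-case bound that scales as $dS^8/\epsilon^2$. We know of no earlier finite-confidence guarantee in our setting that is within polylogarithmic factors of $\mathsf{OPT}$ on every instance.

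Several of our tools are borrowed. The burn-in follows the sample-and-infer scheme of Kane et al. (2017). It is a noisy analogue of the subspace learning of Cohen-Addad et al. (2025), who infer exact ties from noiseless comparisons. Unbiased estimation of log-probabilities by inverse sampling goes back to DeGroot (1959). Replacing rounding by robust importance weighting is due to Camilleri et al. (2021). Lemma 2 is a form of the equivalence theorem for subsystem D-optimality (Kiefer, 1961).

**Notation.** Fix $\eta=1/32$. Consider pairs $x_i$ with logits $g_i=x_i^\top\theta^*$ and rough estimates $\hat g_i$. The *price* of pair $i$ is $c_i=e^{|\hat g_i|}$. An *allocation* is a vector $\nu\ge0$, with
$$\operatorname{cost}(\nu)=\sum_i\nu_ic_i,\qquad V(\nu)=\sum_i\nu_ix_ix_i^\top .$$
The norm $\|v\|_{V(\nu)^{-1}}$ uses the pseudo-inverse, and is infinite outside the range of $V(\nu)$.

### 3.1 Algorithm

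SPINE runs a sequence of *attempts*. An attempt has a budget parameter $n\ge64$ and a confidence parameter $\gamma\ge L$. Every subroutine draws fresh samples.

**Measuring.** In place of the MLE we use the following procedure, which is described in Appendix B.1.

**Lemma 1.** *Suppose $|\hat g_i-g_i|\le1$ for all $i$. The procedure* Measure$(\nu)$ *uses at most $C\gamma\operatorname{cost}(\nu)$ comparisons. For each fixed $v$ in the range of $V(\nu)$, it returns a number $\hat v$ such that, with probability at least $1-e^{-\gamma}$,*
$$|\hat v-v^\top\theta^*|\le\eta\|v\|_{V(\nu)^{-1}}.$$

**Burn-in phase.** We keep a sorted list of items called *anchors*. By Hoeffding's inequality, $C\gamma$ comparisons estimate a logit clipped to $[-4,4]$ within $\eta$, with probability at least $1-e^{-\gamma}$. The subroutine Locate$(z)$ runs a binary search over the anchors using these clipped estimates. If an estimate lies in $[-3,3]$, it returns that anchor and the estimate. Otherwise it branches on the sign. If the search is exhausted, it reports that $z$ is *new* and returns its position.

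> **Algorithm 1: BurnIn**
>
> Start with $R=\mathcal Z$ and no anchors. While $R\neq\emptyset$:
>
> **(a)** Draw $\lceil8\log(2K)\rceil$ items independently and uniformly from $R$, and Locate each. If any is new, make the first such item an anchor, delete it from $R$, and start the next iteration.
>
> **(b)** Otherwise draw and Locate $16d$ more items. Each successful search gives a pair (item, anchor). Run Measure$(\mathbf 1)$ on this list of pairs. For every $z\in R$ and anchor $y$ with $\|z-y\|_{V(\mathbf 1)^{-1}}\le1$, estimate $(z-y)^\top\theta^*$. If some such estimate lies in $[-4,4]$, attach $z$ to one such $y$, record the estimate, and delete $z$ from $R$.

The result is a spanning tree of $\mathcal Z$. Its *spine edges* join consecutive anchors and are oriented to have positive logit. Its *legs* join the other items to their anchors.

**Probing the spine.** Call a win by the lower anchor an *upset*. Let $r=\lceil C_1\gamma\rceil$ for a large constant $C_1$. Compare each spine edge $i$ until it has produced $r$ upsets, or at most $rn$ times.

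- If the $r$-th upset occurs at time $N_i\le rn$, call the edge *cheap* and set $\hat g_i=\log(N_i/r-1)$.
- If there are only $u<r$ upsets, call it *saturated*. Set $I_i=[\log(n/4),U_i]$, where $U_i=\log(ern/u)+\gamma/u$, or $U_i=\infty$ if $u=0$.

All legs count as cheap. Let $\mathcal E$ and $\mathcal D$ be the sets of cheap and saturated edges, and let $W=\operatorname{span}\{x_i:i\in\mathcal D\}$. From now on allocations are supported on $\mathcal E$, where every price is at most $n$.

**Experimental design.** Saturated edges are too expensive to measure, but the constraints $g_i\in I_i$ may still be essential. To use them, we first learn what the cheap edges reveal about $W$.

**Lemma 2.** *One can construct an allocation $\nu_0$ with $\operatorname{cost}(\nu_0)\le2n|\mathcal D|$, and a linear map $P$ equal to the identity on $W$, such that $\|Px_i\|^2_{V(\nu_0)^{-1}}\le c_i/n$ for all $i\in\mathcal E$.*

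We can then design modulo $W$. Define
$$O_\nu=\{h:\ h^\top V(\nu)h\le1,\ \ |x_i^\top h|\le1\ \ \forall i\in\mathcal E\},\qquad \omega_\nu(w)=\max_{h\in O_\nu\cap W^\perp}w^\top h .$$
The tree edges span $\mathbb R^d$, so $O_\nu\cap W^\perp$ is compact. Thus $\omega_\nu$ is a finite seminorm, and it is continuous in $\nu$.

When closed convex sets share a relative interior point, the support function of their intersection is the attained infimal convolution of their support functions (Rockafellar, 1970, Corollary 16.4.1). Hence
$$\omega_\nu(w)=\min\Big\{\|v\|_{V(\nu)^{-1}}+\|\alpha\|_1:\ w-v-\sum_{i\in\mathcal E}\alpha_ix_i\in W\Big\}.\tag{2}$$

> **Algorithm 2: Attempt$(n,\gamma)$**
>
> Run BurnIn, probe the spine, and run Measure$(\nu_0)$. Set $\mathcal Z_1=\mathcal Z$. For $k=1,2,\dots$, while $|\mathcal Z_k|>1$:
>
> 1. Choose $\nu_k$ to minimize $\max_{z,z'\in\mathcal Z_k}\omega_\nu(z-z')$ subject to $\operatorname{cost}(\nu)\le n$. For each $w\in\mathcal Z_k-\mathcal Z_k$, let $(v_w,\alpha_w)$ attain (2) for $\nu_k$.
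> 2. Run Measure$(\nu_k)$. Let $\Theta_k$ be the polyhedron of all $\theta$ such that
>    - $x_i^\top\theta\in I_i$ for $i\in\mathcal D$;
>    - $|x_i^\top\theta-\hat g_i|\le\eta$ and $|(Px_i)^\top\theta-\widehat{Px_i}|\le\eta\sqrt{c_i/n}$ for $i\in\mathcal E$, where $\widehat{Px_i}$ comes from Measure$(\nu_0)$;
>    - $|v_w^\top\theta-\hat v_w|\le\eta\|v_w\|_{V(\nu_k)^{-1}}$ for $w\in\mathcal Z_k-\mathcal Z_k$.
> 3. Form $\mathcal Z_{k+1}$ by deleting each $z$ for which some $z'\in\mathcal Z_k$ has $(z'-z)^\top\theta>0$ throughout $\Theta_k$.
>
> Return the remaining item.

**Choosing the budget.** The *charge* of an attempt is its number of comparisons, plus one at the start of each clipped estimate, probe, or call to Measure.

> **Algorithm 3: SPINE$(\delta)$**
>
> For stages $a=1,2,\dots$ and $j=1,\dots,a$, run Attempt$(2^{j+5},\gamma_a)$ with $\gamma_a=\log(2\cdot4^aK^2/\delta)$. Abandon the attempt if its charge would exceed $2^a/j^2$, if a step is undefined, or if some $\Theta_k$ is empty. Output the first item returned.

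Let $b_1,\dots,b_{K-1}$ be the spacings between consecutive sorted utilities $z^\top\theta^*$. Define
$$B=\sum_j\min\{T,\ e^{b_j}-1\},\qquad \ell=\log\frac{K(2+S)}{\min\{1,\Delta\}}.$$

**Theorem 2 (Sample Complexity).** *SPINE is $\delta$-PAC. On every instance,*
$$\mathbb E[\tau]\le C\ell^6\,(T+d+B)\log(1/\delta).$$
*In particular,*
$$\mathbb E[\tau]\le C\ell^6\big((1+S)\,\mathsf{OPT}+d\log(1/\delta)\big)\qquad\text{and}\qquad \mathbb E[\tau]\le C\ell^6\log^2(1/\kappa_0)\cdot\mathsf{OPT}.$$

**Interpreting the upper bound.** The term $T$ is paid by every algorithm. The term $d$ pays for finding nearly tied pairs. The term $B$ pays for the gaps between consecutive utilities, and no gap costs more than $T$, however wide it is.

**Example 1.** Take the items $z_\pm=(0,\pm\epsilon)$ and $y_\pm=(-s,\pm1)$, with $\theta^*=(1,1)$, $s\ge2$ and $0<\epsilon\le1$. Comparing the two leaders directly takes order $\epsilon^{-2}$ samples, and a burn-in proportional to $1/\kappa_0$ takes order $e^s$. Every $\theta\in\mathcal C$ has $(y_+-y_-)^\top\theta\le0$ or $(z_+-y_+)^\top\theta\le0$, so $T=O(1)$. Since $B\le3T$, SPINE uses $O(\log^6(s/\epsilon)\log(1/\delta))$ comparisons.

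**Example 2.** Suppose all spacings are $O(1)$, as in a dense catalogue. Then $B=O(S)$. Whenever $T\ge d+S$, SPINE is within $O(\ell^6)$ of $\mathsf{OPT}$.

**Comparison to past work.** We have $B\le e^S\le1/\kappa_0$. By Theorem 1, our bound never exceeds the $\tilde O(\rho^*+d^2/\kappa_0)$ guarantee of RAGE-GLM by more than logarithmic factors. Example 1 shows that it can be exponentially smaller. We have not optimized the constants or the power of $\ell$.

*Proof sketch of Theorem 2.* Replace each pair in the oracle's design by a random edge on its tree path. Every spine edge on the path reduces the pair's variance by a constant factor, which more than offsets the length of the path. Pairs whose path crosses a saturated edge are controlled by the intervals $I_i$. This leaves a linear bandit with $|\mathcal D|$ side constraints. Lemma 2 removes those constraints, and each elimination round then halves the radius of the active set in the oracle's seminorm. Appendix B gives the full proof.

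## 4 $\log^2(1/\kappa_0)$ Is Necessary

**Theorem 3.** *Let $\delta=1/20$, and let $p$ be a sufficiently large integer.*

**(a)** *There are $O(p^2)$ items in $\mathbb R^{p+1}$ and a family of parameters, each with $\Delta\ge1$, $S\asymp\sqrt{p\log p}$ and $\mathsf{OPT}\le C$. On some member of the family, any $\delta$-PAC algorithm has*
$$\mathbb E[\tau]\ge c\,p/\log p\asymp S^2/\log^2S .$$

**(b)** *For every $t\ge1$, there are $O(2^p)$ items in $\mathbb R^{p+2}$ and a family of parameters, each with $\Delta=2\cdot4^{-p}/t$, $S\asymp2^p(p^2+\log t)$ and $\mathsf{OPT}\le Ct$. On some member of the family, any $\delta$-PAC algorithm has*
$$\mathbb E[\tau]\ge c\,2^pt\ge \frac{c'\,St}{\log^2S+\log t}.$$

**(c)** *If $\mathcal X$ may be an arbitrary measurement set, there is a family with $\log(1/\kappa_0)\le2p+5$ and $\mathsf{OPT}\le C$. On some member of the family, any $\delta$-PAC algorithm has $\mathbb E[\tau]\ge ce^{p/8}$.*

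In part (a) we have $\ell=O(\log S)$, so Theorem 2 is tight up to powers of $\log\log(1/\kappa_0)$. Part (b) shows that the factor $S$ persists in logarithmic dimension and on arbitrarily hard instances. Part (c) is a variant of the lower bound of Jun et al. (2021), stated relative to $\mathsf{OPT}$. It shows that Theorem 2 depends on the freedom to compare any two items.

## 5 Future Work

Our bound matches the oracle only up to logarithmic factors, and its constants are too large for practice. A practical method that uses the same tree would be valuable.

Theorems 2 and 3(c) describe two extremes. It remains to understand comparison graphs that lie between them. It is also open whether the tree can be found efficiently when $\mathcal Z$ is exponentially large and given implicitly.

## A Proof of Theorem 1

Let $\mathsf H^2(s,t)=(\sqrt{\mu(s)}-\sqrt{\mu(t)})^2+(\sqrt{\mu(-s)}-\sqrt{\mu(-t)})^2$. Then
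$$\mathsf{KL}_\delta(s,t)\ge\mathsf H^2(s,t)\ge c\,\dot\mu(s)\min\{(t-s)^2,1\},\tag{3}$$
$$\mathsf{KL}_\delta(s,t)\le\tfrac12(t-s)^2\max_{v\text{ between }s\text{ and }t}\dot\mu(v).\tag{4}$$
The first inequality in (3) follows from $\min\{\log(1/q),L\}\ge2-2\sqrt q$. For the second, take $s\ge0$ by symmetry. The function $\sqrt{\mu(-v)}$ is monotone, and its slope has magnitude at least $c\sqrt{\dot\mu(s)}$ on $[s-1,s+1]$. Inequality (4) is Taylor's theorem for the untruncated divergence.

**Lower bound on $\mathsf{OPT}$.** Take a $\delta$-PAC algorithm with $\mathbb E\tau<\infty$, and $\theta\in\mathcal C$ with a unique best item. Probabilities are under $\theta^*$ unless marked otherwise. Let $\xi_t$ be the log-likelihood ratio of observation $t$ for $\theta^*$ against $\theta$, and let $\Lambda_t=\sum_{s\le t}\xi_s$. Let $\sigma$ be the first time that $\xi_t>L$, and put
$$\Lambda'=\sum_{t\le\tau\wedge\sigma}\min\{\xi_t,L\},\qquad M=\max_{0\le t\le\tau}(-\Lambda_t).$$
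Ville's inequality for $e^{-\Lambda_t}$ gives $\mathbb P(M>m)\le e^{-m}$, so $\mathbb EM\le1$. If $\sigma\le\tau$, then $\Lambda'+M\ge L$. Otherwise $\Lambda'+M\ge\max\{\Lambda_\tau,0\}$. By a change of measure,
$$\mathbb P(\Lambda_\tau\le L/2)\le\delta+e^{L/2}\,\mathbb P_\theta(\text{output }z^*)\le\delta+\sqrt\delta .$$
Let $N_x$ count the comparisons of $x$. Optional stopping and $\mathsf{KL}_\delta\ge0$ give
$$\sum_x\mathbb E[N_x]\,\mathsf{KL}_\delta(x^\top\theta^*,x^\top\theta)\ge\mathbb E\Lambda'\ge\tfrac L2(1-\delta-\sqrt\delta)-1\ge\tfrac L{40}.$$
Such $\theta$ are dense in $\mathcal C$, so the inequality holds on all of $\mathcal C$. Taking $\lambda_x=\mathbb E[N_x]/\mathbb E\tau$ in (1) proves the claim.

**Lower bounds on $T$.** Since $0\in\mathcal C$ and $\mathsf{KL}_\delta(s,0)\le\log2$, we have $T\ge1$.

Next fix $\lambda$ and let $A=\sum_x\lambda_xxx^\top$. If $A$ is singular, moving along its kernel reaches $\mathcal C$ at zero divergence. Otherwise $\sum_x\lambda_x\|x\|^2_{A^{-1}}=d$, so by the triangle inequality some $w=z^*-z$ has $\|w\|^2_{A^{-1}}\ge d/4$. The point $\theta^*-(w^\top\theta^*)A^{-1}w/\|w\|^2_{A^{-1}}$ lies in $\mathcal C$. By (4), its average divergence is at most $S^2/(2d)$.

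**Upper bounds on $T$.** The uniform design on the pairs $z^*-z$ gives $1/T\ge\mathsf H^2(0,\Delta)/K$. With (3), this is the first bound.

For the second, choose a basis $x_1,\dots,x_d\in\mathcal X$ of maximal absolute determinant. By Cramer's rule, every $x\in\mathcal X$ has coefficients in $[-1,1]$ in this basis. Mix the uniform design on the basis equally with a design that attains $\rho^*$, and let $\theta^*+h\in\mathcal C$.

If $\max_x|x^\top h|\le1$, then (3) and Cauchy–Schwarz give average divergence at least $c/\rho^*$. Otherwise $\sum_i|x_i^\top h|>1$, so $\sum_i\min\{(x_i^\top h)^2,1\}\ge1/d$. Then (3) gives at least $c\kappa_0/d^2$. ∎

## B Proofs for SPINE

### B.1 Proof of Lemma 1

Compare a pair with logit $g$ until both outcomes have appeared, giving each comparison an independent $\mathrm{Exp}(1)$ duration. Let $t_1$ and $t_0$ be the times of the first win and the first loss. By Poisson thinning, they are independent exponentials with rates $\mu(g)$ and $\mu(-g)$. So $Y=\log(t_0/t_1)$ equals $g$ plus standard logistic noise, which has variance $\pi^2/3$. Producing $Y$ takes at most $1/\mu(g)+1/\mu(-g)\le4e^{|g|}$ comparisons in expectation.

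Set $\nu'=100\nu/\eta^2$. In one repetition, draw a $\mathrm{Poisson}(\nu_i')$ number of such samples $Y_{ij}$ for each $i$ with $\nu_i>0$, and form
$$G_i=\hat g_i+\frac1{\nu'_i}\sum_j(Y_{ij}-\hat g_i).$$
The $G_i$ are independent, with mean $g_i$ and variance at most $5/\nu'_i$. Therefore $\sum_i\nu_i\,(v^\top V(\nu)^{-1}x_i)\,G_i$ has mean $v^\top\theta^*$ and variance at most $\eta^2\|v\|^2_{V(\nu)^{-1}}/20$. By Chebyshev's inequality, it misses the stated accuracy with probability at most $1/20$.

The expected number of comparisons is at most $11\operatorname{cost}(\nu')$. Abort the repetition, and report 0, if it would use more than $220\operatorname{cost}(\nu')$. This has probability at most $1/20$. Measure returns the median of $\lceil4\gamma\rceil$ repetitions, and Hoeffding's inequality finishes the proof. ∎

### B.2 Proof of Lemma 2

Let $F=\operatorname{span}\{x_i:i\in\mathcal E\}$ and $q=\dim(W\cap F)\le|\mathcal D|$. Since $F+W=\mathbb R^d$, it suffices to define $P$ on $F$ so that it fixes $W\cap F$. If $q=0$, take $P=0$ on $F$ and $\nu_0=0$.

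Otherwise work in $F$. Let the columns of $M$ be a basis of $W\cap F$, and let $A=\sum_i\lambda_ix_ix_i^\top/c_i$. Minimize $\log\det(M^\top A^{-1}M)$ over distributions $\lambda$ on $\mathcal E$ with all $\lambda_i\ge1/(2|\mathcal E|)$. At the minimizer, put
$$P=M(M^\top A^{-1}M)^{-1}M^\top A^{-1},\qquad\phi_i=\|Px_i\|^2_{A^{-1}}/c_i .$$
The partial derivative of the objective in $\lambda_i$ is $-\phi_i$, and $\sum_i\lambda_i\phi_i=q$. By optimality, $\sum_i\lambda'_i\phi_i\le q$ for every feasible $\lambda'$. Taking $\lambda'$ half uniform and half concentrated on $i$ gives $\phi_i\le2q$. The allocation $\nu_{0,i}=2qn\lambda_i/c_i$ has the required properties. ∎

### B.3 Burn-in and probing

A *fault* is any of the following events:

- a clipped estimate, or a probe's estimate $\hat g_i$, is off by more than $\eta$;
- an interval $I_i$ misses $g_i$;
- an estimate requested from Measure violates the bound in Lemma 1.

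**Lemma 3.** *In the absence of faults, spine edges have $g_i\ge2$, legs have $|g_i|\le5$ and $|\hat g_i-g_i|\le\eta$, and*
$$\sum_{\text{spine}}\min\{T,e^{g_i}\}\le e^{11}B.\tag{5}$$
*With probability at least $0.99$, BurnIn finishes or commits a fault before its charge exceeds $C(d+B)\gamma\ell^3$.*

*Proof.* A new anchor has been compared with its neighbors in the list, and differs from each by more than $3-\eta$. This gives the claim on spine edges. The claim on legs follows from step (b).

The spacings under spine edge $i$ sum to $g_i\ge2$, so they contribute at least 1 to $B$. In particular, there are never more than $B+1$ anchors. Every item ends within 5 of an anchor. So if $g_i>11$, one of these spacings is at least $g_i-10$, and it contributes at least $\min\{T,e^{g_i-11}\}$. This proves (5).

To bound the charge, consider the process in which each faulty estimate is replaced by its target. It agrees with BurnIn until the first fault. At the start of an iteration, let $\pi$ be the probability that a uniform item of $R$ is reported new.

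If $\pi>1/8$, step (b) is reached with probability at most $1/(2K)$. This is at most $1/K$ times the probability of adding an anchor. So the expected number of executions of (b) with $\pi>1/8$ is at most 1.

Now suppose $\pi\le1/8$. Let $N=16d$, and let $X_1,\dots,X_N$ be the pairs found in step (b), with $X_j=0$ for a new item. Let $X_{N+1}$ come from one more, imaginary, draw. The leverage scores of these $N+1$ i.i.d. vectors sum to at most $d$. By symmetry, the last one exceeds $1/2$ with probability at most $2d/(N+1)\le1/8$.

If that score is at most $1/2$, then $X_{N+1}X_{N+1}^\top\preceq\frac12(V(\mathbf 1)+X_{N+1}X_{N+1}^\top)$, so $\|X_{N+1}\|_{V(\mathbf 1)^{-1}}\le1$. If the imaginary item is also not new, its estimate in step (b) is at most $3+2\eta$ in magnitude, and it is deleted from $R$. Thus step (b) leaves at most $|R|/4$ items in expectation.

It follows that (b) is executed more than $j$ times with $\pi\le 1/8$ with probability at most $K4^{-j}$. In all, (b) is executed $O(\ell)$ times in expectation. Each Locate has charge $O(\gamma\ell)$ and each Measure has charge $O(\gamma d)$. The expected total is $O((d+B)\gamma\ell^3)$, and Markov's inequality applies. ∎

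**Lemma 4.** *Suppose BurnIn had no fault. Each probe commits a fault with probability at most $3e^{-\gamma}$, and otherwise uses at most $C\gamma\min\{n,e^{g_i}\}$ comparisons. With probability at least $0.99$, either some probe commits a fault or*
$$e^{-g_i}\min\{U_i-g_i,L\}\le C\log(2K)/n\quad\text{for all }i\in\mathcal D.\tag{6}$$

*Proof.* Let $q=\mu(-g_i)$, so $e^{-g_i}/2\le q\le e^{-g_i}$. Extend the comparisons to an infinite sequence, and let $u$ count the upsets among the first $N=rn$.

For large $C_1$, Chernoff's bound gives $|N_iq/r-1|\le\eta/4$ with probability at least $1-e^{-\gamma}$. This implies $|\hat g_i-g_i|\le\eta$.

If $g_i<\log(n/4)$, then $Nq>2r$, so $u<r$ has probability at most $e^{-r/4}\le e^{-\gamma}$.

If $g_i>U_i$, then $(eNq/u)^u<e^{-\gamma}$. Let $u_0$ be the least positive integer satisfying this inequality. The event requires $u\ge u_0$, which has probability at most $\binom N{u_0}q^{u_0}<e^{-\gamma}$.

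Without a fault, a cheap edge takes $r(1+e^{\hat g_i})\le rn$ comparisons, and a saturated edge takes $rn\le4re^{g_i}$. This proves the cost bound.

Finally, with probability at least $0.99$, every spine edge with $Nq\ge8\log(100K)$ has $u\ge Nq/2$. If such an edge is saturated, then $U_i-g_i\le3+2\gamma/(Nq)$. Since $q\le4/n$, we get $q(U_i-g_i)\le14/n$. Every other edge has $qL\le8\log(100K)/n$, because $r\ge L$. ∎

### B.4 Moving the oracle onto the tree

**Lemma 5.** *Suppose there is no fault, (6) holds, and $n\ge C_0T\log(2K)$ for a large constant $C_0$. Then some allocation $\nu^*$ with $\operatorname{cost}(\nu^*)\le n$ has the following property. If $h\in O_{\nu^*}$, and $x_i^\top(\theta^*+h)$ is within distance 1 of $I_i$ for all $i\in\mathcal D$, then $\theta^*+h\notin\mathcal C$.*

*Proof.* Let $\lambda^*$ attain (1). Draw a pair from $\lambda^*$, and then a uniform edge of the tree path joining its items. Let $\pi$ be the law of this edge, and set $\nu^*_i=n\pi_i/c_i$ for $i\in\mathcal E$.

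Fix a pair $x$. Its path $\Gamma$ has $m\ge0$ spine edges and at most two legs. Since $\mathsf{KL}_\delta(s,t)=\mathsf{KL}_\delta(-s,-t)$, we may orient $x$ so that all spine edges have a plus sign in $x=\sum_{i\in\Gamma}\pm x_i$. Write $s=x^\top\theta^*$ and $t=x^\top(\theta^*+h)$, and let $G$ be the sum of the spine logits on $\Gamma$. By Lemma 3,
$$G\ge|g_i|+2m-5\quad\text{for every }i\in\Gamma.\tag{7}$$

*Case 1: every edge of $\Gamma$ is cheap.* Each edge logit moves by at most 1, so every point between $s$ and $t$ is at least $G-m-12$. We use (4), $\dot\mu(v)\le e^{-v}$, Cauchy–Schwarz and (7):
$$\mathsf{KL}_\delta(s,t)\le Ce^{m-G}|\Gamma|\sum_{i\in\Gamma}(x_i^\top h)^2\le Ce^{-m}|\Gamma|\sum_{i\in\Gamma}\frac{(x_i^\top h)^2}{c_i}\le\frac{C}{|\Gamma|}\sum_{i\in\Gamma}\frac{(x_i^\top h)^2}{c_i}.$$
The last step holds because $e^{-m}(m+2)^2$ is bounded.

*Case 2: $\Gamma$ contains a saturated edge.* Under $\theta^*+h$, all spine logits are positive, and one on $\Gamma$ is at least $\log(n/4)-1$. Hence $e^{-t}\le C/n$. The function $\log\mu$ is nonpositive, increasing and 1-Lipschitz, and $-\log\mu(t)\le e^{-t}$. Therefore
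$$\mathsf{KL}_\delta(s,t)\le e^{-t}+e^{-s}\min\{(t-s)_+,L\}\le\frac Cn+e^{-s}\Big(m+2+\sum_{i\in\Gamma\cap\mathcal D}\min\{U_i-g_i,L\}\Big).$$
We have $s\ge G-10$, so (7) gives $e^{-s}\le Ce^{-2m}e^{-g_i}$ for each $i\in\Gamma\cap\mathcal D$. These edges also satisfy $e^{-g_i}\le4/n$ and (6). Thus $\mathsf{KL}_\delta(s,t)\le C\log(2K)/n$.

Averaging over $\lambda^*$, and using $h^\top V(\nu^*)h\le1$, gives
$$\sum_x\lambda^*_x\mathsf{KL}_\delta\big(x^\top\theta^*,x^\top(\theta^*+h)\big)\le\frac{C\,h^\top V(\nu^*)h}{n}+\frac{C\log(2K)}n<\frac1T .$$
By (1), $\theta^*+h\notin\mathcal C$. ∎

### B.5 Elimination

**Lemma 6.** *In the absence of faults, $z^*$ is never deleted. Under the hypotheses of Lemma 5, only $z^*$ remains after at most $2+\log_2(K\sqrt n(1+S)/\Delta)$ rounds.*

*Proof.* Without faults we have $\theta^*\in\Theta_k$, which proves the first claim.

For the second, define
$$R_k=\max_{z\in\mathcal Z_k}\omega_{\nu^*}(z^*-z),\qquad Q=\{h:|x_i^\top h|\le\sqrt{c_i/n}\ \ \forall i\in\mathcal E\}.$$
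Summing along tree paths gives $R_1\le K$. The choice of $\nu_k$ and the triangle inequality give $\omega_{\nu_k}(z-z')\le2R_k$ on $\mathcal Z_k$. Since $c_i\le n$, we have $Q\subset O_\nu$ whenever $\operatorname{cost}(\nu)\le n$.

Suppose $z\ne z^*$ survives round $k$, and let $w=z^*-z$. Then some $\theta=\theta^*+h\in\Theta_k$ has $w^\top\theta\le0$. Split $h$ into $h_1=P^\top h$ and $h_2=h-h_1$. The constraints on $Px_i$ give $h_1\in2\eta Q$. Since $P$ fixes $W$, we have $h_2\in W^\perp$.

*Bounding the effect of $h_2$.* Both $|v_w^\top h|$ and $|v_w^\top h_1|$ are at most $2\eta\|v_w\|_{V(\nu_k)^{-1}}$. The first bound comes from the definition of $\Theta_k$, and the second from $h_1\in2\eta O_{\nu_k}$. Likewise, $|x_i^\top h|$ and $|x_i^\top h_1|$ are at most $2\eta$ for $i\in\mathcal E$. By (2),
$$|w^\top h_2|\le4\eta\,\omega_{\nu_k}(w)\le R_k/4.\tag{8}$$

*Bounding the effect of $h_1$.* Choose $h_3\in O_{\nu^*}\cap W^\perp$ with $w^\top h_3=\omega_{\nu^*}(w)$. Let $\epsilon=1/(4\sqrt n(1+S))$, so that $\epsilon\theta^*\in Q/4$. Then
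$$h'=h_1-\epsilon\theta^*-h_3/2\in O_{\nu^*}.$$
For $i\in\mathcal D$, we have $x_i^\top(\theta^*+h')=x_i^\top\theta-\epsilon g_i$, which is within 1 of $I_i$. Lemma 5 gives $w^\top(\theta^*+h')>0$, and hence
$$w^\top(\theta^*+h_1)>\epsilon\Delta+\omega_{\nu^*}(w)/2.\tag{9}$$

Combining (8), (9) and $w^\top\theta\le0$ yields
$$\epsilon\Delta+\omega_{\nu^*}(z^*-z)/2<R_k/4 .$$
So $R_{k+1}\le R_k/2$, and a suboptimal item survives round $k$ only if $4\epsilon\Delta<K2^{1-k}$. ∎

### B.6 Proof of Theorem 2

**Correctness.** Until the first fault of an attempt, each charged call commits a fault with conditional probability at most $K^2e^{-\gamma}$. Indeed, Measure is asked for at most $K^2$ estimates, and Lemma 4 covers the probes. Stage $a$ has total charge at most $2^{a+1}$, so it contains a fault with probability at most $\delta2^{-a}$. By Lemma 6, the output is wrong with probability at most $\delta$.

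**One good attempt.** Let $j^*$ be the least $j\ge1$ with $n=2^{j+5}\ge C_0T\log(2K)$. Then $n=O(T\ell)$, and $j^*=O(\ell)$ by Theorem 1. Consider an attempt at level $j^*$, on the events of Lemmas 3 and 4 and without faults. Its charges are:

- $O((d+B)\gamma\ell^3)$ for BurnIn;
- $O(\gamma\sum_{\text{spine}}\min\{n,e^{g_i}\})=O(\gamma\ell B)$ for probing, by (5);
- $O(\gamma(1+n|\mathcal D|))=O(\gamma(1+\ell B))$ for Measure$(\nu_0)$, since $n\le4e^{g_i}$ on $\mathcal D$;
- $O(\gamma n\ell)=O(\gamma T\ell^2)$ for elimination, by Lemma 6.

The total is at most $C\gamma\ell^3(T+d+B)$.

**Summing over stages.** We have $\gamma_a=O(L+\ell+a)$ and $\log(T+d+B)=O(\ell)$, and $2^a/\gamma_a$ is increasing. So there is an $a_0\ge j^*$ with
$$2^{a_0}\le C\ell^6L(T+d+B)$$
such that the allowance $2^a/(j^*)^2$ covers this total for every $a\ge a_0$. Each such stage, if reached, ends the algorithm with probability at least $1-0.02-\delta\ge0.9$. Hence
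$$\mathbb E\tau\le\sum_{a\ge1}2^{a+1}\,(0.1)^{(a-a_0)_+}\le C2^{a_0}.$$

Finally, $\min\{T,e^b-1\}\le2Tb$ gives $B\le2ST$. Theorem 1 gives $d\le S^2T/2$ and $TL\le40\,\mathsf{OPT}$. The last two bounds in the theorem follow. ∎

## C Lower Bounds

Here $\delta=1/20$. If a $\delta$-PAC algorithm has $\mathbb E_\theta\tau\le N/4$, then by Markov's inequality it answers correctly within $N$ comparisons with probability at least $0.7$. We contradict this to prove each lower bound. The following lemma bounds $\mathsf{OPT}$.

**Lemma 7.** *Let $\alpha\in(0,1]$ and $t\ge1$. Suppose some design $\lambda$ satisfies*
$$\lambda\{x:\mathsf H^2(x^\top\theta^*,x^\top\theta)\ge\alpha/t\}\ge\alpha\quad\text{for every }\theta\in\mathcal C .$$
*Then $\mathsf{OPT}\le C_\alpha t$.*

*Proof.* Consider the following test. Draw $\lceil5/\alpha\rceil$ pairs from $\lambda$ and compare each $N$ times. Accept if every empirical frequency is at Hellinger distance less than $\frac12\sqrt{\alpha/t}$ from its prediction under $\theta^*$.

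The expected squared Hellinger distance between a frequency and its true mean is at most $1/N$. So for a suitable $N=O_\alpha(t)$, the test accepts with probability at least $0.9$ under $\theta^*$, and at most $0.2$ under any $\theta\in\mathcal C$.

Repeat the test, and output $z^*$ once acceptances lead rejections by 3. Under $\theta^*$, this takes $O(1)$ tests in expectation. Under $\theta\in\mathcal C$, it ever happens with probability at most $4^{-3}$. Alternate these comparisons with those of any $(1/40)$-PAC algorithm, and return the first answer. The combined algorithm is $(1/20)$-PAC. ∎

### C.1 Proof of Theorem 3(a)

**Step 1: Construction.** Use the basis $\mathbf e_0,\dots,\mathbf e_p$. Let $\beta=3\sqrt{\log p}$ and $M=\lceil2\beta\sqrt p\rceil$. There are three kinds of items:

- *candidates* $\mathbf e_1,\dots,\mathbf e_p$;
- *rungs* $k\mathbf e_0$ for integers $|k|\le M$;
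- *helpers* $(0,v)$ for $v\in\mathcal V\subset\{\pm p^{-1/2}\}^p$.

Here $\mathcal V$ is a family of $O(p^2)$ vectors whose signs are unbiased and 4-wise independent under the uniform distribution (Alon et al., 1986).

Let $\theta^*=(1,\sqrt p\,(\zeta+4\beta\mathbf e_j))$ with $j\in[p]$ and $\zeta\in\mathbb R^p$. The family consists of those parameters with $\|\zeta\|_\infty\le\beta$ and $\max_{v\in\mathcal V}|v^\top\zeta|\le\beta$. A standard Gaussian $\zeta$ satisfies these conditions with probability $1-o(1)$.

Candidate $j$ has utility in $[3\beta\sqrt p,5\beta\sqrt p]$, and all other utilities lie in $[-M,M]$. So $S\asymp\sqrt{p\log p}$, and $\Delta\ge16\sqrt p$ for large $p$.

**Step 2: The oracle is fast.** Let $\lambda$ put half its mass on the pair $(\mathbf e_0,0)$. The other half compares a uniform helper with the rung nearest to it in utility.

Let $\theta\in\mathcal C$. If $|\theta_0-1|>1/2$, the first pair has $\mathsf H^2\ge c$. Otherwise write $\theta=\theta_0\theta^*+(0,h)$. Membership in $\mathcal C$ forces $2\|h\|\ge\Delta/2$, so $\mathbb E_v(v^\top h)^2=\|h\|^2/p\ge16$.

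By 4-wise independence and the Paley–Zygmund inequality, $|v^\top h|\ge2$ with probability at least $3/16$. The corresponding pairs have $|x^\top\theta^*|\le1/2$ and $|x^\top\theta|\ge5/4$. Lemma 7 and (3) give $\mathsf{OPT}\le C$.

**Step 3: Every learner is slow.** We use an adaptive sensing argument in the spirit of Arias-Castro et al. (2013). Let $N=\lfloor p/(16\beta^2)\rfloor$, and draw $j$ uniformly and $\zeta\sim\mathcal N(0,I)$. If $\mathbb E\tau\le N/4$ throughout the family, the learner finds $j$ within $N$ comparisons with probability at least $0.6$.

The comparisons can be simulated from $N$ exact linear measurements of $\zeta+4\beta\mathbf e_j$. We may take their adaptively chosen directions $q_1,\dots,q_N$ to be orthonormal. Let $\mathbb P_j$ be the law of the transcript given $j$, and let $\mathbb P_0$ be its law when $\zeta$ alone is measured. Given the past, answer $i$ is $\mathcal N(4\beta q_{i,j},1)$ under $\mathbb P_j$ and $\mathcal N(0,1)$ under $\mathbb P_0$. Hence
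$$\frac1p\sum_j\mathsf{KL}(\mathbb P_0\|\mathbb P_j)=\frac{8\beta^2N}{p}\le\frac12 .$$
By Pinsker's and Jensen's inequalities, the success probability is at most $1/p+1/2<0.6$. This is a contradiction. ∎

### C.2 Proof of Theorem 3(b)

**Step 1: Construction.** Let $m=2^p$, $\epsilon=1/(tm^2)$ and $G=p^2+\log t+2$. For $v,w\in\{\pm1\}^p$ and signs $\sigma,s$, define vectors in $\mathbb R\times\mathbb R\times\mathbb R^p$ by
$$x_{v,\sigma}=(G,\sigma,-v),\qquad\theta_{w,s}=(1,s,pw).$$
Then
$$x_{v,\sigma}^\top\theta_{w,s}=\log t+2+\sigma s+p(p-v^\top w)\in[1,2G].$$

Number the pairs $(v,\sigma)$ by $i=1,\dots,2m$. Block $i$ consists of the two items $(-3iG,0,0)$ and $(-3iG,0,0)-x_{v,\sigma}$. Add a calibration pair, $(1,0,0)$ and $0$, and two leaders $z_\pm=(10pG,\pm\epsilon,0)$. Under $\theta_{w,s}$ the best item is $z_s$, with $\Delta=2\epsilon$ and $S\asymp mG$.

**Step 2: The oracle is fast.** Let $\lambda$ give mass $1/4$ to each of the calibration pair, $x_{w,+}$, $x_{w,-}$, and $x_{v,+}$ with $v$ uniform. Let $\theta=(\theta_0,\theta_1,\vartheta)\in\mathcal C$.

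If one of the first three logits differs from its true value by more than $1/2$, that pair has $\mathsf H^2\ge c/t$ by (3).

Otherwise $|\theta_0-1|\le1/2$ and $|\theta_1-s|\le1/2$. So $z_s$ beats $z_{-s}$ and has utility at least $5pG$. If $\|\vartheta\|_\infty\le3G$, all non-leaders would have utility at most $3pG+2$, contradicting $\theta\in\mathcal C$. Thus $\|\vartheta\|_\infty>3G$.

By symmetry, at least a quarter of all $v$ then have $v^\top\vartheta\ge3G$. For these, $x_{v,+}^\top\theta\le0$, whereas the true logit is at least 1. Lemma 7 gives $\mathsf{OPT}\le Ct$.

**Step 3: Every learner is slow.** Apart from the two leaders, the order of the items does not depend on $(w,s)$. Define a reference environment $\mathbb P_0$ that answers the leaders' comparison by a fair coin and the calibration pair by its true law. It answers every other comparison by this order, without noise.

Under $\theta_{w,s}$, the law of an answer differs from the reference in total variation by at most $1/t$ for the pairs $x_{w,\pm}$, and by at most $\epsilon$ for every other pair. Let $N_w$ count the comparisons of $x_{w,\pm}$ among the first $N$. The two transcripts can be coupled to disagree with probability at most $N\epsilon+\mathbb E_0[N_w]/t$. Averaged over $w$, this is at most $2N/(tm)$.

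The output under $\mathbb P_0$ does not depend on $s$. For $N=\lfloor tm/20\rfloor$, the average probability of a correct answer within $N$ comparisons is therefore at most $1/2+1/10<0.7$. ∎

### C.3 Proof of Theorem 3(c)

By Hoeffding's inequality and greedy selection, there are $m=\lceil e^{p/8}\rceil$ vectors in $\{\pm1\}^p$ with pairwise inner products at most $p/2$. For $v,w$ among them, take
$$\mathcal X=\{x_{v,\sigma}=(p+2,\sigma,-v)\},\qquad\mathcal Z=\{(0,\pm1,0)\},\qquad\theta_{w,s}=(1,s,w).$$
All logits lie in $[1,2p+3]$, so $\log(1/\kappa_0)\le2p+5$. A PAC algorithm exists, since it suffices to compare the means of $x_{v,+}$ and $x_{v,-}$ for any one $v$.

The logits of $x_{w,\pm}$ are 1 and 3, and every $\theta\in\mathcal C$ moves one of them by at least 1. So Lemma 7 gives $\mathsf{OPT}\le C$.

Every other measurement returns 1 except with probability at most $e^{-p/2}\le1/m^2$. Step 3 of Appendix C.2 now applies with $t=1$ and a reference environment that always returns 1. It gives $\mathbb E\tau\ge cm$ for some $(w,s)$. ∎
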